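# Sharp Thresholds for Estimating the Sampling Fraction of a Dual-Rate Wavelet Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** A dual-rate wavelet estimator samples slowly on those blocks of time where all wavelet coefficients lie below a switching threshold, and quickly elsewhere. Its cost is governed by the proportion of blocks of the first kind. Hall, Kerkyacharian and Picard (2004) showed that data taken at the slow rate $v$ determine this fraction, up to a tolerance band around the threshold, when the threshold is of larger order than $(v^{-1}\log v)^{1/2}$. We find how far that condition can be relaxed, for arbitrary estimators based on slow-rate data, Gaussian errors of known variance, and Hölder regularity above $1/2$. There are two transitions, one for exact and one for consistent recovery, and each is located to within $o(1)$ standard errors of an empirical coefficient. For $p$ blocks of $M\ge(\log p)^5$ Gaussian coefficients, the second occurs when the band is $\{2\log(M/\log p)\}^{1/2}-(2\log\log p)^{1/2}$ standard errors wide. There the limiting minimax risk drops from that of a blind guess to zero. Just above this width the fraction can be estimated consistently although, in the worst case, blocks cannot be classified better than by chance. Further transitions are obtained for shorter blocks.

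*Key words and phrases:* Chebyshev polynomial, Hölder space, lower bound, minimax, moment matching, phase transition, rate switching, sampling fraction, threshold, unseen species.

## 1. Introduction

A device with two sampling rates saves storage and transmission only while it uses the lower one. Before committing resources to such a device one would like to know what proportion of the signal calls for the higher rate, and to learn this from data gathered at the lower rate.

Rules which switch rates when empirical wavelet coefficients cross a threshold were proposed by Hall and Penev (2004). See Bull (2013) for later work on wavelet-based adaptive design. Hall, Kerkyacharian and Picard (2004), referred to below as HKP, studied a block-wise rule uniformly over Hölder classes. Their main theorem has two parts, a risk bound and a statement about cost, and our concern is with the second. It asserts that the proportion of blocks left at the slow rate lies, with probability tending to one, between the proportions that an ideal rule would give with a slightly lower and a slightly higher threshold. For this the switching threshold is assumed to be of strictly larger order than the conventional denoising threshold.

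In this paper we determine the smallest threshold for which any function of the slow-rate data has that property. We also determine the smallest threshold for which the property holds up to a vanishing error, and this is our main result. One might expect that estimating the proportion of irregular blocks requires most of them to be recognised. It does not. Roughly speaking, it suffices that a large coefficient stand out from the noise with probability $1/\log p$, where $p$ is the number of blocks. Below that level no estimator improves asymptotically on the constant $1/2$. For the block lengths used by HKP the gap between estimation and recognition is an unbounded second-order term. When the number of coefficients in a block is a power of $\log p$, it is of first order.

If each block held a single coefficient, the problem would be that of estimating a proportion of non-null effects. See, for example, Meinshausen and Rice (2006), Cai, Jin and Low (2007), Jin (2008), Carpentier and Verzelen (2019) and Brennan, Vinayak and Jamieson (2020). That work counts large means. Here we must count blocks containing at least one large mean, when the number and sizes of the large means within a block are arbitrary. We know of no earlier sharp threshold for this problem with growing blocks. Our results on exact recovery and on classification lie closer to existing theory, and adapt arguments familiar from variable selection (Butucea, Ndaoud, Stepanova and Tsybakov (2018)) and sparse detection (Ingster (1997), Donoho and Jin (2004)).

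We borrow the pairing of polynomial approximation with moment matching from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The gain of a factor $\log p$ has the same origin as in the estimation of unseen species by Valiant and Valiant (2011) and Wu and Yang (2019). The Chebyshev approximation to the indicator that a count is zero appears in the latter paper, and in Nisan and Szegedy (1994). Two further steps are needed here. For the upper bound, means of all sizes must be handled without dividing the sample, since dividing it would move the threshold. For the lower bound, we must account for the information in all the observations, including those that cross no threshold.

## 2. Models and Methodology

### 2.1. Model for data, and the sampling fraction

The slow-rate data are
$$Y_i=g(i/v)+\varepsilon_i,\qquad 1\le i\le v, \tag{2.1}$$
where the errors are independent $N(0,\sigma^2)$ and $\sigma$ is known. Let $\psi_{jk}$, for $j\ge0$ and $0\le k<2^j$, be the periodised orthonormal wavelets generated by a compactly supported Lipschitz mother wavelet, and put $\beta_{jk}=\int g\psi_{jk}$. The signal belongs to the Hölder ball $\Lambda^t(\gamma)$ of continuous periodic functions with
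$$\Big|\int g\Big|+\sup_{j,k}2^{j(t+1/2)}|\beta_{jk}|\le\gamma .$$
Following HKP, we take
$$1/2<t<r,\qquad p=2^{j_0}\asymp v^{1/(2r+1)},\qquad 2^J\asymp v/\log v. \tag{2.2}$$

The coefficients of block $\ell$, for $1\le\ell\le p$, are those $\beta_{jk}$ for which $j_0\le j\le J$ and the support of $\psi_{jk}$ meets $((\ell-1)/p,\ell/p]$. Let $\Delta=\Delta_v>0$ be the switching threshold, and fix a tolerance $0<\eta\le1$. Call a block *regular* if all its coefficients are at most $(1-\eta)\Delta$ in absolute value, and *irregular* if one of them exceeds $(1+\eta)\Delta$ in absolute value. A block may be neither.

Write $\rho_-$ for the proportion of regular blocks, and $\rho_+$ for the proportion that are not irregular. These are the quantities $\rho_{\mathcal B}(g)$ and $\rho_{\mathcal A}(g)$ of HKP. The width of the tolerance band, in standard errors, is
$$\mu=2\eta\Delta v^{1/2}/\sigma .$$

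We measure performance by
$$\mathcal C=\sup_{\tilde\rho}\inf_g P_g(\rho_-\le\tilde\rho\le\rho_+),\qquad \mathcal R=\inf_{\tilde\rho}\sup_g E_g\,\mathrm{dist}\big(\tilde\rho,[\rho_-,\rho_+]\big),$$
where $g$ ranges over $\Lambda^t(\gamma)$ and $\tilde\rho$ over all estimators, possibly randomised, based on (2.1). Result (3.10) of HKP gives $\mathcal C\to1$ under the assumption $\mu/(\log v)^{1/2}\to\infty$.

For comparison, consider rules which use the same data to label each block "slow" or "fast". A label is wrong if it is "fast" on a regular block or "slow" on an irregular one. Let $\mathcal E$ be the minimax expected proportion of wrong labels. Guessing shows that $\mathcal R\le1/2$ and $\mathcal E\le1/2$.

### 2.2. Gaussian arrays

The roles of the number and the length of the blocks are clearer in a more general model. Let $X_i$ be independent $N(\theta_i,1)$ variables, indexed by a union of blocks $\mathcal K_1,\ldots,\mathcal K_p$. Call an index *private* if it belongs to only one block. We assume that, for constants $c_0,C_0>0$,
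$$\begin{gathered}\text{each block has $M$ indices, of which at least $M'=\lceil c_0M\rceil$ are private,}\\ \text{and each block meets at most $C_0$ blocks.}\end{gathered} \tag{2.3}$$

Given $0\le a<b$, block $\ell$ is regular if $\max_{i\in\mathcal K_\ell}|\theta_i|\le a$, and irregular if this maximum exceeds $b$. Put $\mu=b-a$, and define $\rho_\pm$, $\mathcal C$, $\mathcal R$ and $\mathcal E$ as before, with the means unrestricted. Limits are taken as $p\to\infty$, and $M$, $a$ and $b$ may depend on $p$.

Throughout,
$$L=\log p,\qquad y=(2\log L)^{1/2},$$
and $Z$ is standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$.

We write $T_n$ for the Chebyshev polynomial of degree $n$. Recall that $|T_n|\le1$ on $[-1,1]$, that $T_n(\cosh z)=\cosh nz$, that $T_n(1+z)\ge1+n^2z$ for $z\ge0$, and that $|T_n(z)|\le(2|z|)^n$ for $|z|\ge1$. The absolute values of its coefficients sum to at most $3^n$.

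### 2.3. A signed estimator

We construct the estimator in two cases, $c>0$ being fixed.

**Case I:** $M\ge L^5$. Put $\tau_0=\{2\log(M/L)\}^{1/2}$, $x_0=y$ and $\zeta=1$.

**Case II:** $a=0$ and $L^{3+c}\le M\le L^5$. Put $x_0=\{\log(M/L^3)\}^{1/2}$, $\tau_0=2x_0$ and $\zeta=(M/L^5)^{1/2}$.

In both cases $x_0\le y$, $x_0\asymp y$, $\tau_0\ge2x_0$ and
$$L^{-1}\le\zeta\le1,\qquad \zeta e^{-x_0^2/2}=L^{-1},\qquad \zeta^2Me^{-\tau_0^2/2}=L. \tag{2.4}$$

Fix $0<\delta\le1$, and define $\tau=a+\tau_0+\delta/4$ and $\pi(\theta)=P(|\theta+Z|>\tau)$. Let $N_\ell$ be the number of $i\in\mathcal K_\ell$ with $|X_i|>\tau$. Each observation receives a score
$$D_i=(1-2y^{-1})\,\chi(|X_i|-\tau).$$
Here $\chi$ is the signed combination of threshold indicators given by Lemma 1 below, with $x=x_0-\delta/2$ and $\delta_1=\delta/4$. The score is zero unless $|X_i|>\tau$.

Next put $d=\lfloor L/y^7\rfloor$ and $K=(d/y)^2$, and define a polynomial $Q$ and numbers $q_j$ by
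$$Q(k)=\frac{T_d\{1+2(1-k)/K\}}{T_d(1+2/K)}=\sum_{j=0}^dq_j\binom kj .$$
Let $\bar A=y^{-1}M\pi(0)+d/\zeta$, and let $W(n)$ be the probability that a binomial $(n,y^{-1})$ variable does not exceed $\bar A$. Our estimator is
$$\tilde\rho=\frac1p\sum_{\ell=1}^pU_\ell,\qquad U_\ell=\sum_{j=0}^{\min(d,N_\ell)}q_j\,W(N_\ell-j)\sum_{S\subseteq\mathcal K_\ell,\,|S|=j}\ \prod_{i\in S}D_i . \tag{2.5}$$

The polynomial deals with blocks having at most $K$ large means, and the factor $W$ suppresses blocks having more. Both are computed from the same data. The shift from $N_\ell$ to $N_\ell-j$ corrects for the resulting dependence.

## 3. Theoretical Properties

### 3.1. Main results, and discussion

A heuristic argument indicates what to expect. Means no larger than $a$ rarely produce an observation above $a+(2\log M)^{1/2}$. A mean equal to $b$ does so with probability $\bar\Phi\{(2\log M)^{1/2}-\mu\}$. Think of irregular blocks as species, and of these crossings as sightings. The number of species in a population of at most $p$ species becomes estimable when each has a chance of order $1/\log p$ of being seen. This suggests a transition near $\mu=(2\log M)^{1/2}-y$. The suggestion proves correct under (2.2), but needs modification for shorter blocks.

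We call a sequence $\mu^*$ a *sharp threshold for* $\mathcal R$ if, for every fixed $\delta>0$,
$$\mathcal R\to0\ \text{ when }\mu\ge\mu^*+\delta,\qquad \mathcal R\to1/2\ \text{ when }\mu\le\mu^*-\delta .$$
A sharp threshold for $\mathcal C$ is defined in the same way, with limits $1$ and $0$ respectively.

**Theorem 1.** *Assume the model of Section 2.1, including (2.2), and put $\alpha=(2t+1)^{-1}-(2r+1)^{-1}$. Then the following hold as $v\to\infty$.*

*(a) A sharp threshold for $\mathcal C$ is*
$$\Big(\frac{2\log v}{2t+1}\Big)^{1/2}+\Big(\frac{2\log v}{2r+1}\Big)^{1/2}. \tag{3.1}$$

*(b) A sharp threshold for $\mathcal R$ is*
$$(2\alpha\log v)^{1/2}-(2\log\log v)^{1/2}. \tag{3.2}$$

*(c) $\mathcal E\to0$ if $\mu-(2\alpha\log v)^{1/2}\to\infty$, and $\mathcal E\to1/2$ if $\mu-(2\alpha\log v)^{1/2}\to-\infty$.*

Thus the divergence of $(v/\log v)^{1/2}\Delta$, assumed by HKP, can be replaced by a lower bound with an explicit constant, provided the estimator is chosen suitably. Below (3.1) their conclusion fails for every estimator, and below (3.2) even its approximate form fails. Between (3.2) and the level in part (c) there is a range, of unbounded length, in which slow-rate data reveal how often the fast rate is needed but not where.

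Theorem 1 is a consequence of the next result.

**Theorem 2.** *Assume the array model, with (2.3).*

*(a) A sharp threshold for $\mathcal C$ is $\{2\log(pM)\}^{1/2}+(2\log p)^{1/2}$.*

*(b) If $M\ge L^5$, a sharp threshold for $\mathcal R$ is*
$$\{2\log(M/L)\}^{1/2}-(2\log L)^{1/2}. \tag{3.3}$$

*(c) $\mathcal E\to0$ if $\mu-(2\log M)^{1/2}\to\infty$, and $\mathcal E\to1/2$ if $\mu-(2\log M)^{1/2}\to-\infty$. In the latter case every estimator $p^{-1}\sum_\ell V_\ell$, in which $V_\ell\in[0,1]$ depends only on the data in block $\ell$, has maximum risk at least $1/2-o(1)$.*

The last assertion shows that no method which counts blocks, deciding on each from its own data, can reach (3.3). The saving from signed weights can be of first order. If $M\sim L^5$, classification requires $\mu^2$ to be about $10\log L$, whereas estimation requires only about $2\log L$.

The exponent 5 marks a real change of behaviour, as our final theorem shows. The case $a=0$ corresponds to $\eta=1$, where a regular block contains no signal at all.

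**Theorem 3.** *Assume the array model, with (2.3), and fix $c>0$.*

*(a) If $a=0$ and $L^{3+c}\le M\le L^5$, a sharp threshold for $\mathcal R$ is $\{\log(M/L^3)\}^{1/2}$.*

*(b) If $a=0$ and $M\le L^3$, then $\mathcal R\to0$ when $\mu^4L^3/(M+L)\to\infty$, and $\mathcal R\to1/2$ when $\mu^4L^3/(M+L)\to0$.*

*(c) If $0<a<b$ are fixed, then $\mathcal R\to0$ when $M\le L^{2-c}$, and $\mathcal R\to1/2$ when $M\ge L^{2+c}$.*

For $M=1$, part (b) gives the resolution $(\log p)^{-1/2}$ known from Jin (2008) and Carpentier and Verzelen (2019). That resolution persists for blocks of up to $\log p$ coefficients. With a threshold at the noise level, the longest blocks that can be handled have length $(\log p)^{3+o(1)}$ if $a=0$, but only $(\log p)^{2+o(1)}$ if $a>0$.

We have not determined the sharp threshold for $a>0$ and $M<L^5$, nor the rate at which $\mathcal R$ tends to zero above its threshold. The estimator (2.5) serves to prove attainability, and is not tuned for practical sample sizes. The lower bounds in Theorem 1 concern slow-rate data only.

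The next two sections provide the tools for the proofs.

### 3.2. Sharpening a threshold

The probability that $\theta+Z$ is positive increases gradually as $\theta$ passes through zero. The lemma below shows that a signed combination of crossings, all at nonnegative levels, can have an expectation which jumps abruptly at a point far below zero. It uses a fast decreasing polynomial of a standard kind; compare Ivanov and Totik (1990).

**Lemma 1.** *Fix $0<\delta_1\le1$. For all sufficiently large $p$ and each $x\in[0,y]$, there is a finite sum $\chi(z)=\sum_{k\ge0}c_kI(z>k/y^3)$, with $\sum|c_k|\le\exp(y^6)$, such that $h(\theta)=E\chi(\theta+Z)$ is a distribution function and*
$$h(\theta)\le L^{-4}\Phi(\theta)\ \text{ for }\theta\le-x-\delta_1,\qquad h(\theta)\ge1-L^{-4}\ \text{ for }\theta\ge-x+\delta_1. \tag{3.4}$$

To prove this, put $R=y^3$, $n=\lfloor R^2/100\rfloor$, $\xi=\delta_1/(2R)$ and $w=e^{(\theta+x)/R}$. Define
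$$F(\theta)=\big[T_n\{1+\xi^2-(w-1)^2\}\big]^2,\qquad I_0=\int\varphi F,\qquad h(\theta)=I_0^{-1}\int_{-\infty}^\theta\varphi F .$$

If $|\theta+x|\ge\delta_1$ and $w\le2$, then $\xi\le|w-1|\le1$, and so $F(\theta)\le1$. If $w>2$, then $\theta\ge R/2\ge x$, and so
$$F(\theta)\le(2w^2)^{2n}\le w^{6n}\le e^{12n\theta/R}\le e^{\theta^2/4}.$$
Hence $I_0$ is finite, and the region $|\theta+x|\ge\delta_1$ contributes at most $2^{1/2}$ to it.

If $|\theta+x|\le\delta_1/8$, then $|w-1|\le\xi/2$. The argument of $T_n$ is then at least $\cosh\xi$, and $F(\theta)\ge e^{2n\xi}/4$. Since $2n\xi\sim\delta_1y^3/100$, for large $p$ we have
$$I_0\ge(\delta_1/16)\,\varphi(y+1)\,e^{2n\xi}\ge2e^{2y^2}=2L^4 .$$
These bounds give (3.4).

Finally, write $F=\sum_{k=0}^{4n}b_kw^k$, where $\sum|b_k|\le12^{2n}$. Since
$$\varphi(\theta)w^k=e^{kx/R+k^2/(2R^2)}\varphi(\theta-k/R),$$
we have $h(\theta)=\sum c_k\Phi(\theta-k/R)$ with $c_k=I_0^{-1}b_ke^{kx/R+k^2/(2R^2)}$. Thus $h(\theta)=E\chi(\theta+Z)$. As $k/R\le R/25$, we also have $\sum|c_k|\le e^{R^2}$ for large $p$. This proves the lemma.

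### 3.3. Properties of a single block

Suppose $U_\ell$ is a function of the data in block $\ell$ such that, uniformly in $\ell$ and in the means,
$$\begin{gathered}EU_\ell^2=o(p),\qquad -o(1)\le EU_\ell\le1+o(1),\\ EU_\ell\to1\ \text{ on regular blocks},\qquad EU_\ell\to0\ \text{ on irregular blocks}.\end{gathered} \tag{3.5}$$
Then the average of the $U_\ell$ has its mean within $o(1)$ of $[\rho_-,\rho_+]$, and by (2.3) its variance tends to zero. Therefore (3.5) implies $\mathcal R\to0$.

**Proposition 1.** *In Cases I and II, if $\mu\ge\tau_0-x_0+\delta$, then the statistics defined at (2.5) satisfy (3.5).*

For lower bounds we select $M'$ private indices in each block, and set all other means to zero. Let $G_u$, for $0\le u\le1$, be a measurable family of priors for the selected means of one block. Write $f_u$ for the resulting marginal density of the $M'$ selected observations.

**Proposition 2.** *Suppose that*

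*(i) under $G_0$ the block is regular with probability one;*

*(ii) for each $\epsilon>0$, the $G_u$-probability that the block is irregular tends to one, uniformly in $\epsilon L^{-2}\le u\le1$;*

*(iii) for each $z\in\mathbb R^{M'}$, $f_u(z)$ extends to an entire function of $u$, and $\sup_{|u|=4}\int|f_u|\le p$ for large $p$.*

*Then $\mathcal R\to1/2$. This remains true if the means are restricted to values used by these priors.*

Condition (iii) involves an $L^1$ norm, and so is little affected by rare large values of the likelihood ratio. This is what allows us to reach (3.3).

## 4. Proofs of Propositions and Theorems

Inequalities are asserted for sufficiently large $p$. There is no loss of generality in taking $\delta\le1$.

### 4.1. Proof of Proposition 1

The function $\pi(\theta)$ increases with $|\theta|$. Put $\theta_*=\tau-x_0+\delta/4$, which exceeds $a$, and $\pi_*=\bar\Phi(x_0-\delta/4)$. By (2.4) and the usual normal tail bounds,
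$$\zeta^2M\pi(a)\le Le^{-\delta x_0/2}=o(d),\qquad \zeta\pi_*\ge L^{-1}e^{\delta x_0/5},\qquad \pi(0)\le\pi_*/2. \tag{4.1}$$
In particular, $M\pi(a)\le L^3$ and $\bar A\le2L^3$.

Put $\lambda=2d/K$, so that $\lambda\asymp y^9/L$. Since $T_d(1+2/K)\ge y^2$ and $4z\le e^{2z}$,
$$Q(0)=1,\qquad |Q(k)|\le y^{-2}\ \ (1\le k\le K),\qquad |Q(k)|\le y^{-2}e^{\lambda k}\ \ (k>K). \tag{4.2}$$

*Size of $U_\ell$.* The number $q_j$ is the $j$th forward difference of $Q$ at zero. As $d\le K$, (4.2) gives $|q_j|\le2^j$. Markov's inequality gives $W(n)\le\exp\{\bar A-n/(2y)\}$. Treating $n\le L^4$ and $n>L^4$ separately, we deduce that, for $j\le d$,
$$\binom{n+j}jW(n)\le(n+1)^dW(n)\le(L^4+1)^d .$$
At most $\binom{N_\ell}j$ products in the inner sum at (2.5) are nonzero. Hence
$$|U_\ell|\le(d+1)\{2e^{y^6}(L^4+1)\}^d=\exp\{O(L/y)\}=p^{o(1)}.$$

*A representation of the mean.* We have $ED_i=H(\theta_i)$, where
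$$H(\theta)=(1-2y^{-1})\{h(\theta-\tau)+h(-\theta-\tau)\}.$$
Note that $h(-|\theta|-\tau)\le L^{-4}$, and that $b-\tau\ge-x_0+3\delta/4$. Lemma 1 therefore gives $0\le H\le1-y^{-1}$ and
$$H(\theta)\le L^{-4}\pi(\theta)\ \text{ if }|\theta|\le\theta_*,\qquad H(\theta)\ge1-3y^{-1}\ \text{ if }|\theta|\ge b. \tag{4.3}$$

On an auxiliary probability space, assign the indices $i\in\mathcal K_\ell$ independently to three exclusive types. Index $i$ is an *alarm* with probability $y^{-1}\pi(\theta_i)$, a *mark* with probability $H(\theta_i)$, and otherwise a blank. The two probabilities sum to at most one. Let $A$ and $B$ be the numbers of alarms and marks.

If $\prod_{i\in S}D_i\ne0$, then $N_\ell-|S|$ equals the number of $i\in\mathcal K_\ell\setminus S$ with $|X_i|>\tau$. By independence,
$$\begin{aligned}E\Big\{W(N_\ell-|S|)\prod_{i\in S}D_i\Big\}&=P(\text{at most $\bar A$ alarms outside }S)\prod_{i\in S}H(\theta_i)\\ &=P(A\le\bar A,\ \text{every index in $S$ is a mark}).\end{aligned}$$
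Multiplying by $q_{|S|}$ and summing over $S$, we obtain the exact formula
$$EU_\ell=E\{Q(B)\,I(A\le\bar A)\}. \tag{4.4}$$

*Large values of $B$.* We claim that, for every $\theta$,
$$3\lambda H(\theta)\le\frac{\zeta}{2y}\{\pi(\theta)-\pi(0)\}+L^{-4}\pi(0). \tag{4.5}$$
For $|\theta|\le\theta_*$ this follows from (4.3), because $3\lambda\le1$ and $L^{-4}\le\zeta/(2y)$. For $|\theta|>\theta_*$ we have $\pi(\theta)-\pi(0)\ge\pi_*/2$. The claim then follows from (4.1), because $e^{\delta x_0/5}$ grows faster than any power of $y$.

Now use $e^{2\lambda}-1\le3\lambda$ and $1-e^{-\zeta}\ge\zeta-\zeta^2/2\ge\zeta/2$. By (4.5),
$$\begin{aligned}\log Ee^{2\lambda B-\zeta A}&\le\sum_{i\in\mathcal K_\ell}\{3\lambda H(\theta_i)-y^{-1}\pi(\theta_i)(1-e^{-\zeta})\}\\ &\le-y^{-1}M\pi(0)(\zeta-\zeta^2/2)+L^{-4}M\pi(0).\end{aligned}$$
By (4.1) and the definition of $\bar A$, the right-hand side equals $-\zeta\bar A+d+o(d)$. Since $\lambda K=2d$,
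$$E\{e^{\lambda B}I(A\le\bar A,\,B>K)\}\le e^{-\lambda K+\zeta\bar A}\,Ee^{2\lambda B-\zeta A}\le e^{-d+o(d)}\le1 .$$
Together with (4.2) and (4.4), this shows that, whatever the means,
$$|EU_\ell-P(A\le\bar A,\,B=0)|\le2y^{-2}. \tag{4.6}$$

*Regular and irregular blocks.* On an irregular block, (4.3) gives $P(B=0)\le3/y$. On a regular block it gives $EB\le L^{-4}M\pi(a)\le L^{-1}$. It remains to show that $P(A>\bar A)\to0$ on regular blocks.

In Case I, $EA\le M\pi(a)=o(d)$ and $\bar A\ge d$, so Markov's inequality applies. In Case II all means in a regular block vanish. Then $\bar A-EA=d/\zeta$ and $\mathrm{var}\,A\le M\pi(0)=o(d/\zeta^2)$, so Chebyshev's inequality applies. Property (3.5) now follows from (4.6).

### 4.2. Proof of Proposition 2

Fix $0<\epsilon<1/2$, and put $n=\lceil2L\rceil$ and $\mathcal J=[\epsilon/n^2,1]$. For a polynomial $F$ of degree at most $n$, A. A. Markov's inequality states that $\sup_{[0,1]}|F'|\le2n^2\sup_{[0,1]}|F|$. Hence
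$$|F(0)|\le\sup_{[0,1]}|F|\le(1-2\epsilon)^{-1}\sup_{\mathcal J}|F| .$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu_+-\nu_-$ on $\mathcal J$, of total variation at most $(1-2\epsilon)^{-1}$, with $\int F\,d\nu=F(0)$ for all such $F$.

Let $\nu_0$ be the sum of $\nu_-$ and a unit mass at zero, divided by $\nu_+(\mathcal J)$. Let $\nu_1=\nu_+/\nu_+(\mathcal J)$. These are probability measures with the same first $n$ moments. Moreover $\nu_0\{0\}\ge1-2\epsilon$ and $\nu_1(\mathcal J)=1$.

For $k=0,1$, define a prior on the array as follows. Independently for each block, draw $u$ from $\nu_k$, and then draw the selected means from $G_u$. Write $E_k$ for expectation under this prior. By (i) and (ii),
$$E_0\rho_-\ge1-2\epsilon,\qquad E_1\rho_+\to0 .$$

Expand $f_u=\sum_ju^jf^{[j]}$. Cauchy's formula and (iii) give $\int|f^{[j]}|\le p\,4^{-j}$. The $L^1$ distance between the two marginal densities of a block is therefore at most $\sum_{j>n}p\,4^{-j}\le p\,4^{-n}$. For the whole array it is at most $p^24^{-n}$, which tends to zero.

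We may suppose that $0\le\tilde\rho\le1$. Twice the maximum risk of $\tilde\rho$ is then at least
$$E_0(\rho_--\tilde\rho)+E_1(\tilde\rho-\rho_+)\ge1-2\epsilon-o(1).$$
As $\epsilon$ is arbitrary, the proposition follows.

### 4.3. Proof of Theorem 2(b) and Theorem 3(a)

In both cases the asserted threshold is $\tau_0-x_0$, and the upper bound follows from Proposition 1.

Suppose $\mu\le\tau_0-x_0-\delta$. Put $\mu'=\tau_0-x_0-\delta/2$ and $K_1=yL^2$. Under $G_u$, let the selected means be independent, equal to $a+\mu'$ with probability $uK_1/M'$ and to $a$ otherwise. Condition (i) of Proposition 2 is clear. The block is irregular with probability at least $1-e^{-uK_1}$, which gives (ii).

To check (iii), put $\Gamma=\exp(\mu'Z-\mu'^2/2)$. The density $f_u$ is a polynomial in $u$, and
$$\int|f_u|=\big\{E|1+u(K_1/M')(\Gamma-1)|\big\}^{M'}.$$
For complex $z$,
$$|1+z|\le1+\mathrm{Re}\,z+\min(|z|^2/2,\,2|z|). \tag{4.7}$$
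Let $z_0=\tau_0$ in Case I and $z_0=\infty$ in Case II. Since $E\Gamma=1$, and $\Gamma\ge1$ when $Z>z_0$, we obtain for $|u|=4$
$$\log\int|f_u|\le\frac{8K_1^2}{M'}\big[1+E\{\Gamma^2I(Z\le z_0)\}\big]+8K_1E\{\Gamma I(Z>z_0)\}. \tag{4.8}$$

The last expectation vanishes in Case II. In Case I it equals $\bar\Phi(x_0+\delta/2)\le L^{-1}e^{-\delta x_0/2}$.

For the other expectation put $\kappa=\tau_0-2x_0$, which is nonnegative in Case I and zero in Case II. In either case,
$$E\{\Gamma^2I(Z\le z_0)\}\le E\{\Gamma^2e^{\kappa(\tau_0-Z)}\}=\exp\Big(\frac{\tau_0^2}2-x_0^2-\delta x_0+\frac{\delta^2}4\Big)=\frac M{L^3}\,e^{-\delta x_0+\delta^2/4},$$
where the final step uses (2.4). The right-hand side of (4.8) is thus
$$O(y^2L^4/M+y^2Le^{-\delta x_0/2})=o(L).$$
This proves (iii), and Proposition 2 gives $\mathcal R\to1/2$.

### 4.4. Proof of Theorem 2(a) and (c)

For the upper bounds, label block $\ell$ "slow" if $\max_{i\in\mathcal K_\ell}|X_i|\le a+z$. Each label is wrong with probability at most $2M\bar\Phi(z)+\bar\Phi(\mu-z)$.

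For (a), take $z=\{2\log(pM)\}^{1/2}$. With probability tending to one no label is wrong, and the proportion of "slow" labels then lies in $[\rho_-,\rho_+]$. For (c), take $z$ midway between $(2\log M)^{1/2}$ and $\mu$.

For the lower bounds, let $\mu'>\mu$ and treat the blocks independently. With probability $1/2$, all selected means of a block equal $a$. Otherwise one of them, chosen uniformly, is raised to $a+\mu'$. Let $f_0$ and $f_1$ be the corresponding densities. The posterior probability $w_\ell$ that block $\ell$ is irregular is $f_1/(f_0+f_1)$, evaluated at its data.

The ratio $f_1/f_0$ is an average of $M'$ one-coordinate likelihood ratios, and those for unraised coordinates have mean one. Conditioning on the raised coordinate and using Jensen's inequality, we get
$$E\{w_\ell(1-w_\ell)\}=\frac12\int\frac{f_1}{1+f_1/f_0}\ge\frac12E\Big\{2+\frac{e^{\mu'Z+\mu'^2/2}}{M'}\Big\}^{-1}. \tag{4.9}$$

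For (c), take $\mu'=\mu+1$. Then $e^{\mu'Z+\mu'^2/2}/M'\to0$ in probability, so (4.9) forces $w_\ell\to1/2$ in probability. The Bayes error $E\min(w_\ell,1-w_\ell)$ tends to $1/2$, whence $\mathcal E\to1/2$.

Also $\int|f_1-f_0|=2E|2w_\ell-1|\to0$. The mean of $p^{-1}\sum V_\ell$ therefore changes by only $o(1)$ when all blocks are drawn from $f_1$ instead of $f_0$, while $\rho_\pm$ change from 1 to 0. This proves the last assertion of (c).

For (a), take $\mu'$ to be the asserted threshold minus $\delta/2$. By (4.9),
$$E\{w_\ell(1-w_\ell)\}\ge\tfrac16\,\bar\Phi\{\mu'/2-(\log M')/\mu'\}.$$
The function $z\mapsto z/2-(\log M')/z$ has derivative at least $1/2$. It equals $(2L)^{1/2}$ at $z=\{2\log(pM')\}^{1/2}+(2L)^{1/2}$, a point within $o(1)$ of the asserted threshold. Hence $V=\sum w_\ell(1-w_\ell)$ satisfies
$$EV\ge\tfrac16\,p\,\bar\Phi\{(2L)^{1/2}-\delta/5\}\to\infty .$$
Since $\mathrm{var}\,V\le EV$, we have $V\to\infty$ in probability.

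Given the data, the number of irregular blocks is a sum of independent Bernoulli variables with total variance $V$. Its characteristic function at $z$ is bounded in modulus by $\exp\{-2V\sin^2(z/2)\}$, and so its largest atom is $O(V^{-1/2})$. Under this prior $\rho_-=\rho_+$, so an estimator succeeds only by finding that number exactly. Therefore $\mathcal C\to0$.

### 4.5. Proof of Theorem 3(b) and (c)

We shall use the following identity. If $G$ is a finitely supported complex measure with moments $m_j$, then
$$\int\frac{|G*\varphi|^2}{\varphi}=\iint e^{\theta\theta'}\,dG(\theta)\,d\bar G(\theta')=\sum_{j\ge0}\frac{|m_j|^2}{j!}. \tag{4.10}$$

*Upper bound in (b).* Let $X$ and $\theta$ be the vectors of observations and means in a block, and let $\|\cdot\|$ be the Euclidean norm. For $0\le w\le1/4$, Gaussian integration shows that
$$(1-2w)^{-M/2}\exp\{-w\|X\|^2/(1-2w)\}$$
has mean $e^{-w\|\theta\|^2}$, and second moment at most $(1-4w^2)^{-M/2}\le e^{4Mw^2}$.

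Put $n=\lfloor L/10\rfloor$, $w_*=\frac14\{L/(M+L)\}^{1/2}$ and $z=\exp(-w_*\|\theta\|^2/n)$. Each power $z^j$, for $0\le j\le n$, then has an unbiased estimator with second moment at most $p^{1/4}$.

Let $z_1=\max\{\frac12,\exp(-w_*\mu^2/n)\}$ and $F(z)=T_n(z/z_1)/T_n(1/z_1)$. The absolute coefficients of $F$ sum to at most $6^n$. Hence $F(z)$ has an unbiased estimator with second moment at most $36^np^{1/4}=o(p)$.

We have $F(1)=1$, $0\le F\le1$ on $[z_1,1]$, and $|F|\le1/T_n(1/z_1)$ on $[0,z_1]$. By assumption,
$$T_n(1/z_1)\ge\min(n^2,nw_*\mu^2)\to\infty .$$
Regular blocks have $z=1$ and irregular blocks have $z\le z_1$. Thus (3.5) holds.

*Lower bound in (b).* By passing to subsequences we may treat $M\le L$ and $M>L$ separately.

If $M\le L$, then $\mu^2L\to0$. Under $G_u$, let one selected mean be $\pm(uL/2)^{1/2}$ with equal probabilities, and let the rest vanish. Conditions (i) and (ii) of Proposition 2 hold. By symmetry, $f_u$ is entire in $u$. For complex $\theta$ we have $\int|\varphi(z-\theta)|\,dz=e^{(\mathrm{Im}\,\theta)^2/2}$, which gives (iii).

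If $L<M\le L^3$, then $\mu\to0$. Choose $K_1$ with $K_1/L^2\to\infty$ and $K_1^2\mu^4/M=o(L)$. Put $n=\lceil4K_1/M'\rceil$ and $s=K_1/(nM')\le1/4$. Under $G_u$, let the selected means be independent sums of $n$ independent terms. Each term equals $2\mu$ or $-2\mu$ with probability $us/2$ each, and otherwise vanishes. Condition (i) is clear.

A mean has absolute value at least $2\mu$ if an odd number of its terms are nonzero. This has probability
$$\tfrac12\{1-(1-2us)^n\}\ge\tfrac14\min(1,2uK_1/M').$$
The block therefore fails to be irregular with probability at most $\exp\{-\min(M',2uK_1)/4\}$, which proves (ii).

Each mean has moment generating function $z\mapsto\{1+us(\cosh2\mu z-1)\}^n$. Let $|u|=4$. If $n=1$, the series at (4.10) equals $1+16s^2(\cosh4\mu^2-1)$. If $n\ge2$, then $n\le8K_1/M'$, and so $n^2\mu^4\to0$. Since $|u|s\le1$, comparison of Taylor coefficients shows that the moments are bounded in modulus by those of $N(0,4n\mu^2)$. The series is then at most $(1-16n^2\mu^4)^{-1/2}$.

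In both cases the series is $1+O(K_1^2\mu^4/M^2)$. By the Cauchy–Schwarz inequality, $\log\int|f_u|\le O(K_1^2\mu^4/M)=o(L)$. This proves (iii).

*Upper bound in (c).* Use (2.5) with $W\equiv1$ and $\tau=(a+b)/2$, taking $x=0$ and $\delta_1=\min\{1,(b-a)/2\}$ in Lemma 1. As in Section 4.1,
$$|U_\ell|\le(d+1)(2Me^{y^6})^d=p^{o(1)},\qquad EU_\ell=EQ(B).$$
Now $B\le M\le K$, so (4.2) gives $|EU_\ell-P(B=0)|\le y^{-2}$. On regular blocks $EB\le ML^{-4}\to0$, and on irregular blocks $P(B=0)\le3/y$. Hence (3.5) holds.

*Lower bound in (c).* Let $z_0,\ldots,z_k$ be equally spaced from $-a$ to $a$. Let $l_0,\ldots,l_k$ be the Lagrange weights for which $\sum_il_iz_i^j=(2b)^j$ when $0\le j\le k$. Then
$$\sum_i|l_i|\le\Big(\frac{3bk}{2a}\Big)^k\sum_i\frac1{i!\,(k-i)!}\le C_1^k,\qquad C_1=3eb/a .$$
Put $K_1=yL^2$ and $k=\lfloor c_1\log L\rfloor$. Because $M\ge L^{2+c}$, we can choose $c_1>0$ so small that $(k+1)C_1^kK_1/M'\le1$.

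Let $G'$ be the uniform distribution on the points $z_i$. Let $G$ be the signed measure with mass 1 at $2b$ and mass $-l_i$ at each $z_i$. Under $G_u$, draw the selected means independently from $G'+u(K_1/M')G$, which is a probability measure. Conditions (i) and (ii) hold as in Section 4.3.

By symmetry, $G'*\varphi\ge e^{-a^2/2}\varphi$. The moments of $G$ vanish up to order $k$, and the $j$th is at most $(1+C_1^k)(2b)^j$ in absolute value. By (4.7) and (4.10), for $|u|=4$,
$$\log\int|f_u|\le\frac{8K_1^2}{M'}\int\frac{(G*\varphi)^2}{G'*\varphi}\le\frac{8K_1^2}{M'}\,\frac{C_2^k}{k!},$$
where $C_2$ depends only on $a$ and $b$. The right-hand side tends to zero, since $C_2^k/k!$ decreases faster than any power of $L^{-1}$. Proposition 2 completes the proof.

### 4.6. Proof of Theorem 1

Since the wavelet is Lipschitz, $\Lambda^t(\gamma)$ is bounded in the Hölder norm of every exponent less than $\min(t,1)$. For a class that is bounded in a Hölder norm of exponent greater than $1/2$, the Le Cam distance between (2.1) and the white noise model with noise level $\sigma v^{-1/2}$ tends to zero (Brown and Low (1996)). All our losses may be taken to lie in $[0,1]$. We may therefore suppose that we observe independent variables
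$$X_{jk}\sim N(v^{1/2}\beta_{jk}/\sigma,\,1).$$

Put $a=(1-\eta)\Delta v^{1/2}/\sigma$ and $b=(1+\eta)\Delta v^{1/2}/\sigma$. Form an array from the coefficients of each block at levels $j_0\le j\le j_1$, where
$$2^{j_1}\asymp v^{1/(2t+1)}\ \text{ for upper bounds},\qquad 2^{j_1}\asymp v^{1/(2t+1)}/\log v\ \text{ for lower bounds}.$$

In both cases $j_1\le J$. By periodicity the blocks have a common size $M\asymp2^{j_1}/p$. All but boundedly many of the level-$j_1$ indices of a block are private, and each block meets boundedly many others. Thus (2.3) holds. Furthermore,
$$\log M=\alpha\log v+O(\log\log v),\qquad L=\frac{\log v}{2r+1}+O(1).$$
It follows that $M\ge L^5$, and that each critical value in Theorem 2 differs by $o(1)$ from its counterpart in Theorem 1.

Under the hypotheses of the upper bounds, $v^{1/2}\Delta\to\infty$. Coefficients above level $j_1$ are $O(v^{-1/2})$ uniformly on $\Lambda^t(\gamma)$, and so cannot make a block irregular. A block is therefore irregular for $g$ exactly when it is irregular in the array. If it is regular for $g$, it is regular in the array. Each loss for $g$ is consequently bounded by the corresponding loss in the array, and the upper bounds of Theorem 2 apply.

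Under the hypotheses of the lower bounds, $\mu$ and $a=(1-\eta)\mu/(2\eta)$ are $O\{(\log v)^{1/2}\}$. The priors in Sections 4.3 and 4.4 use only the means $0$, $a$ and $a+\mu'$. Set all coefficients outside the array to zero. The resulting signals have coefficients of size $O\{(v^{-1}\log v)^{1/2}\}$, whereas
$$\gamma\,2^{-j_1(t+1/2)}\asymp v^{-1/2}(\log v)^{t+1/2}.$$
They therefore belong to $\Lambda^t(\gamma)$ for large $v$. For these signals the two definitions of regular and irregular blocks coincide, and observations outside the array carry no information. The lower bounds of Theorem 2 apply, and Theorem 1 follows.
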